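# THE EXACT COST OF DELETING A NORM FROM THE $L^2$ WEIGHT OF AN EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pollard bounded empirical processes indexed by unbounded functions by means of a weight with three terms: the empirical $L^2$ norm, the population $L^2$ norm, and a constant $\gamma_n$. For each square integrable distribution of the envelope, we find necessary and sufficient conditions under which a given one of the norms can be deleted, for every fixed Euclidean class, without changing the almost-sure rate. We assume that the rate is no faster than $(n^{-1}\log n)^{1/2}$ and that the norming sequences satisfy monotonicity conditions. The lower bounds come from one-parameter classes built out of random intervals. At the rate $(n^{-1}\log n)^{1/2}$, the smallest $\gamma_n$ that serves for all envelopes with a finite moment of order $s\ge2$ has order $n^{1/s-1/2}(\log n)^{-1/2}$.

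*Keywords and phrases:* weighted empirical process; self-normalization; Euclidean class; unbounded envelope; lower bound; random covering; non-parametric regression.

## §1. Introduction

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from a distribution $P$. Write $\rho(f)=(Pf^2)^{1/2}$ and $\rho_n(f)=(P_nf^2)^{1/2}$. Pollard (1986, Theorem 2.4) gave conditions on a class $\mathcal F$ under which

$$\sup_{\mathcal F}\frac{|P_nf-Pf|}{\rho_n(f)+\rho(f)+\gamma_n}=O(\varepsilon_n)\quad\text{almost surely.}\tag{1.1}$$

For a Euclidean class with a square integrable envelope, one may take $\varepsilon_n^2=n^{-1}\log n$ and let $\gamma_n$ be any negative power of $n$. He noted that it would be preferable to do without the empirical norm:

$$\sup_{\mathcal F}\frac{|P_nf-Pf|}{\rho(f)+\gamma_n}=O(\varepsilon_n)\quad\text{almost surely.}\tag{1.2}$$

He achieved this for bounded classes by raising $\gamma_n$ to $\varepsilon_n$. If the weight is to be computed from the data, it is the other norm that has to go:

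$$\sup_{\mathcal F}\frac{|P_nf-Pf|}{\rho_n(f)+\gamma_n}=O(\varepsilon_n)\quad\text{almost surely.}\tag{1.3}$$

This paper determines how small $\gamma_n$ can be in each assertion, if it is to hold for all Euclidean classes whose envelope $F$ has a given square integrable distribution. We work with monotone sequences in the range $n\varepsilon_n^2\ge\log n$.

Put $b_n=n\varepsilon_n\gamma_n$. For (1.3), $b_n$ must pass a series test and must dominate, up to a constant, the integral

$$\int_0^\infty\log\bigl(1+nP\{F>x\}\bigr)\,dx .$$

For (1.2) there is a different series test, and the integrand is divided by a second logarithm. Neither deletion is always cheaper than the other.

**(1.4) Definition.** A class $\mathcal F$, with $|f|\le F$ for all its members, is *Euclidean$(A,V)$ for the envelope $F$* if the following holds. Whenever $0<\eta\le1$ and $Q$ is a measure with $QF<\infty$, there are at most $A\eta^{-V}$ members of $\mathcal F$ such that each $f$ in $\mathcal F$ lies within $L^1(Q)$ distance $\eta QF$ of one of them.

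Sharp ratio theorems for bounded classes are due to Alexander (1987) and Giné and Koltchinskii (2006). Maurer and Pontil (2009) gave bounds with empirical variances for bounded classes, and Portier (2026) has a recent relative deviation inequality for VC-subgraph classes. For unbounded functions, Bercu, Gassiat and Rio (2002) studied self-normalized processes, and Cortes, Greenberg and Mohri (2013) gave relative deviation bounds under moment conditions. Chang (2026) treats worst-case expected maxima of finitely many heavy-tailed averages.

The closest earlier bounds are most easily compared when $PF^s<\infty$, $s>2$, and $\varepsilon_n^2=n^{-1}\log n$. Pollard's route to (1.2), which applies his Theorem 2.1 to the squared functions, needs $b_n$ of order $n^{1/s}\log n$. The same logarithm multiplies the largest observed value of the envelope in the maximal inequality of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1). The bandwidth range of Einmahl and Mason (2005), for kernel classes, corresponds to $b_n=n^{1/s}(\log n)^{1-1/s}$. We show that the exact answer is $n^{1/s}$.

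The upper bounds split the sample space into layers according to the size of $F$, and charge each layer the logarithm of the number of observations it is expected to contain. The lower bounds show that a single function, drawn from a one-parameter class, can incur the charges from all the layers at once. Measurability is handled by Pollard's condition of permissibility, which is discussed in Section 6.

## §2. Statement of the results

Fix a distribution $\mu$ on $[0,\infty)$ with $0<\int x^2\,d\mu<\infty$. Say that one of (1.1)–(1.3) holds *universally for $\mu$* if it holds for every $P$ and every permissible Euclidean class whose envelope has distribution $\mu$ under $P$. Say that it *fails strongly* if there is such a class, Euclidean$(3,1)$, for which the supremum divided by $\varepsilon_n$ has infinite upper limit almost surely. The class does not change with $n$. Example 4.3 shows that this matters.

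For positive sequences $\{\varepsilon_n\}$ and $\{\gamma_n\}$ put

$$t_n=n\varepsilon_n^2,\qquad b_n=n\varepsilon_n\gamma_n .$$

The assumptions, needed only for large $n$, are:

$$\varepsilon_n\downarrow0\quad\text{and}\quad t_n\ge\log n;\tag{2.1}$$

$$\gamma_n\text{ is non-increasing and }b_n\text{ is non-decreasing.}\tag{2.2}$$

For decreasing $\varepsilon_n$, the summability hypothesis of Pollard's theorem forces $t_n\ge\frac12\log n$ eventually. Up to a constant factor, then, (2.1) is the range in which that theorem operates.

The distribution enters through its tail $T(x)=\mu(x,\infty)$. Define

$$H_n(x)=\log(1+nT(x)),\qquad \psi_t(h)=\frac{h}{\log(e+t/h)},\qquad\psi_t(0)=0,$$

$$\Gamma_n=\int_0^\infty\psi_{t_n}(H_n(x))\,dx,\qquad \Lambda_n=\int_0^\infty H_n(x)\,dx .$$

**(2.3) Theorem**

*Assume (2.1) and (2.2). Then (1.2) holds universally for $\mu$ if and only if*

*(a) $\sum_nT(Cb_n)<\infty$ for some constant $C$, and*

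*(b) $\Gamma_n=O(b_n)$.*

*Otherwise it fails strongly.*

For the second theorem, let $q(u)=\inf\{x\ge0:T(x)\le u\}$, so that $q(u)>x$ if and only if $T(x)>u$. Put

$$M(u)=\int_0^uq(v)\,dv=\int_0^\infty\min(u,T(x))\,dx .$$

The function $M$ is continuous, concave and non-decreasing, and it vanishes only at zero. Write $M^{-1}(y)=\inf\{u:M(u)\ge y\}$, with $\inf\emptyset=\infty$.

**(2.4) Theorem**

*Assume (2.1) and (2.2). Then (1.3) holds universally for $\mu$ if and only if*

*(c) $\sum_nn^{-1}\exp\bigl(-nM^{-1}(Cb_n/n)\bigr)<\infty$ for some constant $C$, and*

*(d) $\Lambda_n=O(b_n)$.*

*Otherwise it fails strongly.*

Condition (a) guards against a large value of $F$ that arrives early. Condition (c) guards against large values that arrive late. It is a relative of the test of Robbins and Siegmund (1972) for sample maxima. By concavity, (c) holds whenever $nM(n^{-1}\log\log n)=O(b_n)$.

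**(2.5) Corollary**

*Assume (2.1) and (2.2), and fix $s\ge2$. Assertion (1.2) holds universally for every $\mu$ with a finite $s$th moment if and only if $\liminf b_n/n^{1/s}>0$. The same is true of (1.3).*

When both norms are kept, the condition that comes out of Pollard's theorem cannot be weakened.

**(2.6) Theorem**

*Assume (2.1) and $\gamma_n\le1$. Then (1.1) holds universally for $\mu$ if and only if $\log(1/\gamma_n)=O(t_n)$. Otherwise it fails strongly.*

## §3. Some Euclidean classes

The counterexamples for the three theorems live on the unit square, with the uniform distribution and coordinates $(u,z)$. The envelope is $F(u,z)=q(u)$, which has distribution $\mu$.

Attach to each point, measurably, a weight $W(u,z)$ with $0\le W\le F$ and an interval $I(u,z)$, possibly empty or degenerate. Call the family

$$f_\theta(u,z)=W(u,z)\,1\{\theta\in I(u,z)\},\qquad0\le\theta\le1,\tag{3.1}$$

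an *interval class*.

Every interval class is Euclidean$(3,1)$. Indeed, if $\theta_1<\dots<\theta_k$ then $\sum_i|f_{\theta_{i+1}}-f_{\theta_i}|\le2F$ pointwise. A family whose members are pairwise more than $\eta QF$ apart therefore has at most $1+2/\eta\le3/\eta$ members, and a maximal such family is a cover.

Think of each observation as dropping a weighted interval on the line. Then $nP_nf_\theta$ is the total weight that covers $\theta$. If the intervals have lengths proportional to $(1+nu)^{-1}$ and $W=F$, the expected weight over a point is comparable to

$$\int_0^1\frac{n\,q(u)}{1+nu}\,du=\Lambda_n .$$

The observation with the $k$th largest envelope then has an interval of length about $1/k$. This is the critical order in the random covering problem of Dvoretzky (1956), so one may hope to find a point that is not covered at all. The next lemma gives a discrete form of this idea, together with a version in which much shorter intervals pile up over one point.

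**(3.2) Lemma**

*For each $\delta$ in $(0,\frac14]$ there are positive constants $c$ and $R$, depending only on $\delta$, with the following property. Let $n\ge2$ and $t_n\ge\log n$, and let $J\subset[0,1)$ be a half-open interval of length $\delta$. For each of the two cases below there exist a number $G$ and an interval class, with $W(u,z)=0$ for $z\notin J$ and every $I(u,z)\subset J$, such that with probability at least $\frac12$ some $\theta$ in $J$ satisfies the stated relations.*

*(i) $G\ge c\,\Gamma_n-RnM(1/n)$, and*
$$nP_nf_\theta\ge G,\qquad nPf_\theta\le\delta G,\qquad\sqrt{nt_n}\,\rho(f_\theta)\le\sqrt\delta\,G .$$

*(ii) $G\ge c\,\Lambda_n-RnM(1/n)$, and*
$$P_nf_\theta=0,\qquad nPf_\theta=G .$$

## §4. Applications and Examples

Throughout this section $\varepsilon_n^2=n^{-1}\log n$, so that $\gamma_n=b_n/\sqrt{n\log n}$.

**(4.1) Example**

Here are the conditions for universal validity, under (2.2), for three kinds of tail.

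*Weibull tails.* Let $T(x)=\exp(-x^\alpha)$ with $\alpha>0$. We have $H_n\le\log(1+n)$ everywhere, and $H_n(x)\ge\frac12\log n$ when $x^\alpha\le\frac12\log n$. The range $x^\alpha>2\log n$ contributes $O(1)$ to $\Lambda_n$. Hence $\Gamma_n$ and $\Lambda_n$ both have order $(\log n)^{1+1/\alpha}$, and at that order both series tests are passed. For these tails the largest observation must be multiplied by a full factor of $\log n$.

*Pareto tails.* Let $T(x)=x^{-s}$ for $x\ge1$, with $s>2$. Then $\Gamma_n\le\Lambda_n=O(n^{1/s})$, and $M(u)$ is a multiple of $u^{1-1/s}$ for $u\le1$. So (1.2) holds universally exactly when $\sum b_n^{-s}<\infty$, which excludes $b_n=(n\log n)^{1/s}$. In contrast, (1.3) holds universally with

$$b_n=n^{1/s}(\log\log n)^{1-1/s},$$

and fails strongly if $b_n$ is of smaller order. Here the empirical norm is the better one to keep.

*Tails of lognormal type.* Let $T(x)=\exp(-\log^2x)$ for $x\ge1$. Put $\ell=\sqrt{\log n}$ and substitute $x=e^{\ell-y}$. Then $H_n\le1+2\ell y$ for $y\ge0$, and $H_n\ge\ell y$ for $0\le y\le\ell$. The range $x>e^\ell$ contributes $O(e^\ell/\ell)$ to $\int nT$. Since $\psi_t(2h)\le4\psi_t(h)$, it follows that

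$$\Gamma_n\asymp\frac{e^{\sqrt{\log n}}\sqrt{\log n}}{\log\log n},\qquad\Lambda_n\asymp e^{\sqrt{\log n}}\sqrt{\log n}.$$

The series tests are passed at these orders, because $T(e^{\ell+1})\le n^{-1}e^{-2\ell}$ and $nM(n^{-1}\log\log n)=O(e^\ell\log\log n)$. The two displayed orders are therefore the exact thresholds for (1.2) and (1.3). Now the population norm is the better one to keep.

**(4.2) Example**

Let $\xi_i=(x_i,y_i)$ take values in $\mathbb R^d\times\mathbb R$. Let $K$ be a square integrable Borel kernel whose translates and dilates form a Euclidean class for the envelope 1. The functions

$$g_{a,\sigma}(x,y)=yK((x-a)/\sigma)$$

are then Euclidean for the envelope $|y|$, and $\sigma^{-d}P_ng_{a,\sigma}$ is the numerator of the kernel regression estimate.

Suppose that $P|y|^s<\infty$ for some $s>2$, and that the measure $B\mapsto P(y^21\{x\in B\})$ has a bounded Lebesgue density. Then $\rho(g_{a,\sigma})^2=O(\sigma^d)$ uniformly. By Corollary 2.5,

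$$\sup_{\sigma\ge\beta_n}\ \sup_a\ \Bigl(\frac{n\sigma^d}{\log n}\Bigr)^{1/2}\sigma^{-d}\,|P_ng_{a,\sigma}-Pg_{a,\sigma}|=O(1)\quad\text{almost surely,}$$

provided that $\liminf n^{1-2/s}\beta_n^d\log n>0$. Einmahl and Mason (2005) require $\sigma^d$ to be at least a multiple of $(n^{-1}\log n)^{1-2/s}$, which is larger by a factor $(\log n)^{2-2/s}$. Their normalization is finer than ours for large bandwidths, and of the same order for bandwidths that are negative powers of $n$.

The proviso cannot be relaxed when $K(0)\ne0$. If it fails, then $b_n=(n\beta_n^d\log n)^{1/2}$ has $\liminf b_n/n^{1/s}=0$. Give $|y|$ the distribution constructed in the proof of Corollary 2.5, which has a finite $s$th moment and mass at least $1/n_i$ at $ib_{n_i}$. Give $y$ an independent random sign, and take $x$ independent of $y$ and uniform on a cube. Then $Pg_{a,\sigma}=0$.

With probability at least $1-e^{-1}$, some $j\le n_i$ has $|y_j|\ge ib_{n_i}$. Take the first such $j$, with $a=x_j$ and $\sigma=\beta_{n_i}$. For at least one of the two signs of $y_j$, the normalized error is at least $i|K(0)|$. The supremum is thus unbounded in $n$ with positive probability.

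**(4.3) Example**

Pollard allows the class to change with $n$. Our upper bounds cover changing subclasses of one Euclidean class. But Theorem 2.4 does not extend to arbitrary sequences, even of classes with one member each.

For $n=2^k$ consider the $k$ strips $\{(i-1)/4n<u\le i/4n\}$, $i\le k$. List their $n$ possible unions as $U_m$, $n<m\le2n$, and let $\mathcal F_m=\{F1_{U_m}\}$. Each strip is missed by the first $2n$ observations with probability at least $\frac12$. So, with probability at least $\frac13$, the union $U_m$ of the missed strips satisfies

$$PF1_{U_m}\ge\tfrac14M(k/4n)\ge\tfrac1{16}M(n^{-1}\log n).$$

Consequently (1.3) for these classes requires $nM(n^{-1}\log n)=O(b_n)$ along the powers of two. For Pareto tails, this replaces the $\log\log n$ of Example 4.1 by $\log n$.

## §5. Proofs

Write $Z_m(f)=\sum_{i\le m}(f(\xi_i)-Pf)$. The letter $C$ denotes constants that may change from line to line. In the first two lemmas they depend only on $A$ and $V$.

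The first lemma follows Pollard's plan of symmetrization and one-step approximation. To obtain a Poisson tail, it uses a second sample that is much larger than the first, a device found in Devroye (1982).

**(5.1) Lemma**

*Let $\mathcal G$ be permissible and Euclidean$(A,V)$ for the envelope $1_S$. Suppose $nP(S)\le e^h$ and $1\le h\le\tau$. With probability at least $1-9e^{-h}$,*

$$\max_{m\le n}|Z_m(g)|\le C\bigl(\sqrt{n\tau}\,\rho(g)+1+\psi_\tau(h)\bigr)\qquad\text{for all }g\in\mathcal G .$$

*Proof.* Put $N=\lceil\tau e^{2h}\rceil$. Set $\xi_{i0}=\xi_i$, and take further independent observations $\xi_{il}$ for $i\le n$ and $1\le l\le N$.

By Markov's inequality, the event that at most $e^{2h}$ of $\xi_1,\dots,\xi_n$ lie in $S$ has probability at least $1-e^{-h}$. Let $A(g)$ be the part of that event on which the asserted inequality fails for $g$. Let $B(g)$ be the event that

$$\max_{m\le n}\Bigl|\sum_{i\le m}\Bigl(\frac1N\sum_{l\ge1}g(\xi_{il})-Pg\Bigr)\Bigr|\le2,$$

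$$\frac1N\sum_i\sum_{l\ge1}g(\xi_{il})^2\le4nPg^2,\qquad\sum_i\sum_{l\ge1}1_S(\xi_{il})\le4Ne^h .$$

Each requirement fails with probability at most $\frac14$. For the first this follows from Kolmogorov's inequality, since $nPg^2/N\le1$, and for the others from Markov's inequality. The symmetrization inequality (6.1) gives

$$\mathbb P\bigcup_gA(g)\le4\,\mathbb P\bigcup_g\bigl(A(g)\cap B(g)\bigr).$$

Let $\bar g_i$ be the average of $g$ over the whole row $\xi_{i0},\dots,\xi_{iN}$. Let $D$ count the entries of the whole array that lie in $S$. Define

$$Y(g)=\max_{m\le n}\Bigl|\sum_{i\le m}\bigl(g(\xi_{i0})-\bar g_i\bigr)\Bigr|,\qquad w(g)=\frac1{N+1}\sum_i\sum_{l\ge0}g(\xi_{il})^2 .$$

The difference $g(\xi_{i0})-\bar g_i$ equals $N/(N+1)$ times the difference between $g(\xi_{i0})$ and the average over $l\ge1$. On $A(g)\cap B(g)$, therefore,

$$Y(g)\ge\tfrac12\max_m|Z_m(g)|-1,\qquad w(g)\le4nPg^2+1/\tau,\qquad D\le10\tau e^{3h}.$$

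So it suffices to find a constant $C'$ for which the event

$$D\le10\tau e^{3h}\quad\text{and}\quad Y(g)>C'\bigl(\sqrt{\tau w(g)}+1+\psi_\tau(h)\bigr)\text{ for some }g$$

has probability at most $2e^{-h}$.

The quantities $D$, $w(g)$ and $\bar g_i$ are symmetric in the entries of each row. The probability is therefore unchanged if $\xi_{i0}$ is replaced, in the definition of $Y$, by an entry chosen uniformly from row $i$, independently for each $i$. Make this replacement and condition on the array. We may suppose $D\ge1$.

Apply the Euclidean property to the counting measure on the array. It gives at most $AD^V$ functions $g^*$ such that each $g$ has a $g^*$ with $\sum_{i,l}|g-g^*|(\xi_{il})\le1$. For such a pair,

$$Y(g)\le Y(g^*)+2,\qquad\sqrt{\tau w(g^*)}\le\sqrt{\tau w(g)}+1 .$$

For $|x|\le1$ and $\lambda>0$ we have $e^{\lambda x}\le1+\lambda x+\frac12\lambda^2e^\lambda x^2$. Doob's inequality then shows that, for a fixed $g^*$ and $y>0$,

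$$Y(g^*)\le\tfrac12\lambda e^\lambda w(g^*)+y/\lambda$$

except with conditional probability $2e^{-y}$. Put $L=\log(e+\tau/h)$ and choose

$$y=h+\log A+V\log(10\tau e^{3h}),\qquad\lambda=\min\Bigl\{\frac L2,\ \Bigl(\frac{y}{e^{L/2}w(g^*)}\Bigr)^{1/2}\Bigr\}.$$

Except with conditional probability $2e^{-h}$, all the $g^*$ satisfy

$$Y(g^*)\le\tfrac32\bigl(ye^{L/2}w(g^*)\bigr)^{1/2}+2y/L .$$

Since $\log\tau\le h+L$, we have $y\le C(h+L)$. Hence $y/L\le C(\psi_\tau(h)+1)$ and $ye^{L/2}\le Che^L\le C\tau$, as required. ∎

**(5.2) Lemma**

*Let $\mathcal G$, $S$ and $h$ be as in Lemma 5.1. With probability at least $1-18e^{-h}$,*

$$|Z_m(g)|\le C\bigl(\sqrt{mh}\,\rho_m(g)+h\bigr)\qquad\text{for all }g\in\mathcal G\text{ and }n/2\le m\le n .$$

*Proof.* The squares $g^2$ form a Euclidean$(2^VA,V)$ class for the envelope $1_S$, and $\rho(g^2)\le\rho(g)$. Apply Lemma 5.1, with $\tau=h$, to both classes. The bound for the squares gives

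$$\tfrac12n\rho(g)^2\le m\rho_m(g)^2+C\bigl(\sqrt{nh}\,\rho(g)+h\bigr).$$

Thus $\sqrt n\,\rho(g)\le C(\sqrt m\,\rho_m(g)+\sqrt h)$. Substitute this into the bound for $g$. ∎

The same layers will serve for the upper and lower bounds. Fix $n\ge2$ and write $t=t_n\ge\log n$. Define

$$u_j=\frac{\exp(2^j)-1}{n},\qquad x_j=q(u_j),\qquad S_j=\{x_j<F\le x_{j-1}\}.$$

Then $nT(x_j)\le\exp(2^j)$, and for $x\ge0$,

$$x<x_j\quad\text{if and only if}\quad H_n(x)>2^j.\tag{5.3}$$

In particular $x_j=0$ for large $j$. Also $S_j$ is empty unless $2^j<2\log(1+n)\le4t$.

Let $\phi$ be either $\psi_t$ or the identity. In both cases $\phi$ is increasing, $\phi(h)\le h$, and $2\phi(h)\le\phi(2h)\le4\phi(h)$. From (5.3),

$$\sum_{j\ge1}x_{j-1}\phi(2^j)=\int_0^\infty\sum_{j\ge1:\ 2^j<2H_n(x)}\phi(2^j)\,dx\le8\int_0^\infty\phi(H_n(x))\,dx.\tag{5.4}$$

If $F\le x$ on a set $S$, the functions $f1_S/x$ are Euclidean$(A,V)$ for the envelope $1_S$, as one sees by restricting $Q$ to $S$. This is how the two lemmas will be applied to a layer.

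**Proof of sufficiency in Theorem 2.3**

Let $C_0$ be a constant for which (a) holds. The terms of the series decrease, so $nT(C_0b_n)\to0$. By the Borel–Cantelli lemma, almost surely $\max_{i\le n}F(\xi_i)\le C_0b_n$ for all large $n$. (If $b_n$ is bounded, then $F$ is essentially bounded, and we enlarge $C_0$.)

Let $n$ be a large power of two. Let $k$ be the smallest integer with $2^k\ge2\log t$. Then $x_k\le C_0b_n$. Split $\{F>0\}$ into three parts.

*The set $\{F>C_0b_n\}$* contains no observations. Its contribution to $|Z_m(f)|$, for $m\le n$, is at most $n\rho(f)T(C_0b_n)^{1/2}\le\sqrt n\,\rho(f)$.

*On the set $\{x_k<F\le C_0b_n\}$* use Lemma 5.1 with $h=2^k$ and $\tau=t$. Since $2^k<4\log t$, the quantity $\psi_t(2^k)$ is bounded. The contribution is at most $C(\sqrt{nt}\,\rho(f)+b_n)$.

*On each non-empty $S_j$ with $j>k$* use Lemma 5.1 with $h=2^j$ and $\tau=2\sqrt{th}\ge h$. Here $\psi_\tau(h)\le2\psi_t(h)$ and $\psi_t(h)\ge1$. The contribution is at most

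$$C\bigl(\sqrt n\,(t2^j)^{1/4}\rho(f)+x_{j-1}\psi_t(2^j)\bigr).$$

Sum over $2^j\le4t$, using (5.4) and (b), to get

$$\max_{m\le n}|Z_m(f)|\le C\bigl(\sqrt{nt}\,\rho(f)+b_n\bigr)=Cn\varepsilon_n\bigl(\rho(f)+\gamma_n\bigr)\qquad\text{for all }f.$$

The exceptional probabilities from Lemma 5.1 add to at most $9\sum_{j\ge k}\exp(-2^j)\le18(\log n)^{-2}$, which is summable over the powers of two. For $n/2<m\le n$ we have $\varepsilon_n\le\varepsilon_m$ and $\gamma_n\le\gamma_m$. Division by $m$ gives (1.2). ∎

**Proof of sufficiency in Theorem 2.4**

Let $C_0$ be a constant for which (c) holds, and put $v_n=M^{-1}(C_0b_n/n)$. For large $n$ this sequence decreases to zero and $M(v_n)=C_0b_n/n$. Also

$$\tfrac12\exp(-2nv_n)\le\sum_{n\le m<2n}m^{-1}\exp(-mv_m).\tag{5.5}$$

So if $\kappa=\kappa_n=\min(2nv_n,\log n)$, then $e^{-\kappa_n}$ is summable over the powers of two.

Let $n$ be a large power of two and put $x^*=q(\kappa/n)$. Then $nT(x^*)\le\kappa$. Both $\kappa x^*$ and $nPF1\{F>x^*\}$ are at most $nM(\kappa/n)$, which by concavity is at most $2C_0b_n$.

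The number of $i\le n$ with $F(\xi_i)>x^*$ is binomial with mean at most $\log n$. It exceeds $3\log n$ with probability at most $1/n$. When it does not, the Cauchy–Schwarz inequality gives, for $m\le n$,

$$|Z_m(f1\{F>x^*\})|\le\sqrt{3m\log n}\;\rho_m(f)+2C_0b_n .$$

Let $k$ be the smallest integer with $2^k\ge\kappa$. Then $x_k\le x^*$. Apply Lemma 5.2 to $\{x_k<F\le x^*\}$ with $h=2^k$, and to each non-empty $S_j$, $j>k$, with $h=2^j$. Sum the bounds and use (5.4). Except with probability $n^{-1}+36e^{-\kappa}$,

$$|Z_m(f)|\le C\bigl(\sqrt{mt}\,\rho_m(f)+b_n+\kappa x^*+\Lambda_n\bigr)\le Cn\varepsilon_n\bigl(\rho_m(f)+\gamma_n\bigr)$$

for all $f$ and all $n/2<m\le n$. The Borel–Cantelli lemma and division by $m$ give (1.3). ∎

**Proof of Lemma 3.2**

Take $\phi=\psi_t$ in case (i), and the identity in case (ii). Choose $\alpha$ in $(0,\frac1{16}]$ so that

$$\alpha\bigl(2+\log(2e/(\alpha\delta))\bigr)\le\tfrac18 .$$

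Then choose $R\ge2/\alpha$ so that $\delta(e/2)^h\ge2h$ for all $h\ge R$.

Call the level $j$ *active* if $u_j<1$ and $\phi(2^j)\ge R$. The active levels are consecutive. For each of them $h=2^j$ satisfies $32\le R\le h<\log(1+n)$.

Suppose $\phi(H_n(x))\ge4R$. The largest $j$ with $2^j<H_n(x)$ then has $\phi(2^j)\ge\frac14\phi(H_n(x))$, and it is active. For all other $x$ we have $\phi(H_n(x))\le4R\min(1,nT(x))$. Hence, by (5.3),

$$\sum_{j\text{ active}}x_j\phi(2^j)\ge\tfrac14\int_0^\infty\phi(H_n(x))\,dx-RnM(1/n).\tag{5.6}$$

For an active level, with $h=2^j$, define

$$\begin{aligned}
&\text{in case (i):}&&r_j=\lfloor\alpha\psi_t(h)\rfloor,\qquad\lambda_j=\delta r_j^2/t,\qquad G=\textstyle\sum_jx_jr_j;\\
&\text{in case (ii):}&&\lambda_j=h/16,\qquad G=\textstyle\sum_jx_j\lambda_j .
\end{aligned}$$

The sums run over the active levels. In case (i), $1\le\frac12\alpha\psi_t(h)\le r_j\le\min(t,n)$ and $\lambda_j\le\delta r_j$. In both cases $\lambda_j\le h$, and (5.6) gives the asserted lower bound for $G$ with $c=\alpha/8$. If no level is active, take $G=0$ and $W=0$.

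*The class.* At level $j$ divide $J$ into $2^h$ equal half-open intervals, where again $h=2^j$. Each interval of level $j-1$ has $2^{h/2}$ children at level $j$. For active $j$ choose an interval $D_j\subset(u_{j-1},u_j)$ whose length satisfies $n|D_j|\,\delta2^{-h}=\lambda_j$. There is room for it, because

$$n(u_j-u_{j-1})\,\delta2^{-h}\ge\tfrac12\delta(e/2)^h\ge h .$$

For $(u,z)\in D_j\times J$, put $W(u,z)=x_j\le q(u)$, and let $I(u,z)$ be the interval of level $j$ that contains $z$. Elsewhere let $W$ be zero and $I$ be empty.

Call the product of $D_j$ with an interval of level $j$ a *cell*. It has probability $\lambda_j/n\le\frac14$. For $\theta$ in $J$, the function $f_\theta$ equals $x_j$ on one cell of each active level, and vanishes elsewhere. Therefore

$$nPf_\theta=\sum_jx_j\lambda_j,\qquad nPf_\theta^2=\sum_jx_j^2\lambda_j .$$

In case (ii) the first sum is $G$. In case (i) it is at most $\delta G$, and $ntPf_\theta^2=\delta\sum_jx_j^2r_j^2\le\delta G^2$.

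*Good cells.* Call a cell of level $j$ *good* if it contains at least $r_j$ observations in case (i), or no observations in case (ii). It remains to find a $\theta$ all of whose cells are good.

Each cell is good with probability at least $e^{-h/8}\ge2^{-h/4}$. In case (ii) this follows from $(1-\lambda_j/n)^n\ge e^{-2\lambda_j}$. In case (i), dropping subscripts, the probability is at least

$$\binom nr\Bigl(\frac\lambda n\Bigr)^r\Bigl(1-\frac\lambda n\Bigr)^n\ge\Bigl(\frac\lambda r\Bigr)^re^{-2\lambda}\ge\exp\Bigl(-r\log\frac{et}{\delta r}\Bigr).$$

With $L=\log(e+t/h)$ we have $\alpha h/(2L)\le r\le\alpha h/L$. By the choice of $\alpha$,

$$r\log\frac{et}{\delta r}\le\frac{\alpha h}L\Bigl(\log\frac{2e}{\alpha\delta}+\log\frac th+\log L\Bigr)\le\frac h8 .$$

*A good path.* Start from a fixed interval at the level just before the first active one. At each active level, move to the leftmost child whose cell is good. If there is none, declare a failure and move to the leftmost child.

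Condition on all the $u$-coordinates of the sample. The parent reached before level $j$ depends only on the $z$-coordinates of observations in the earlier strips. It is independent of the $z$-coordinates of the observations with $u\in D_j$, which are uniform. So the probability of failure at level $j$ is the same as it would be for a fixed parent.

Now remove the conditioning. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, the probability that several counts all lie below given levels is at most the product of the separate probabilities, and the same holds with "above" in place of "below". Failure at level $j$ therefore has probability at most

$$(1-2^{-h/4})^{2^{h/2}}\le\exp(-2^{h/4}).$$

The sum over $h=32,64,\dots$ is less than $\frac12$. If there is no failure, any $\theta$ in the last interval of the path has the required properties. ∎

**(5.7) Lemma**

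*Under (2.1) and (2.2), each of (a) and (c) implies $nM(1/n)=O(b_n)$.*

*Proof.* Suppose (a) holds with constant $C_0$, and put $\beta=C_0b_n/n$. For $m\ge n$ we have $C_0b_m\le m\beta$. Thus

$$nM(1/n)\le n\beta+n\int_{n\beta}^\infty T(x)\,dx\le C_0b_n\Bigl(1+\sum_{m\ge n}T(C_0b_m)\Bigr).$$

If (c) holds, then (5.5) shows that $nv_n\to\infty$. Eventually $nM(1/n)\le nM(v_n)=C_0b_n$. ∎

**Proof of necessity in Theorems 2.3 and 2.4**

*Failure of (a).* Take the interval class with $W=F$ and $I(u,z)=\{z\}$. Its members have $Pf=\rho(f)=0$, so the supremum in (1.2) is at least $\varepsilon_nF(\xi_n)/b_n$. By the second Borel–Cantelli lemma, $\limsup F(\xi_n)/b_n=\infty$ almost surely. (Null functions are not essential. The functions $F1\{z\in I\}$, with $I$ shrinking to a sample point, give the same bound.)

*Failure of (c).* Take $W=F$ and $I(u,z)=[u,1]$, so that $f_\theta=F1\{u\le\theta\}$ and $Pf_\theta=M(\theta)$. Fix any $C_0>0$ and put $v_n=M^{-1}(C_0b_n/n)$.

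Concavity gives $M^{-1}(4y)\ge4M^{-1}(y)$. So divergence in (c), for the constant $4C_0$, implies $\sum m^{-1}\exp(-4mv_m)=\infty$. Grouping the terms with $n/2<m\le n$ shows that $\exp(-2nv_n)$ is not summable over the powers of two. Neither is $(1-v_n)^n$, which is eventually at least as large.

For large $n=2^j$, let $E_j$ be the event that the first $n$ observations all have $u>v_n$. Put $p_j=\mathbb PE_j=(1-v_n)^n$. For $j<l$, the inequality between weighted geometric and arithmetic means gives

$$\mathbb P(E_j\cap E_l)=p_j\,p_l^{\,1-2^{j-l}}\le p_j\,(p_l+2^{j-l}).$$

Each partial sum of the indicators of the $E_j$ thus has variance at most three times its mean. By Chebyshev's inequality, infinitely many $E_j$ occur almost surely.

On $E_j$ the function $f_{v_n}$ vanishes on the sample and has expectation $C_0\varepsilon_n\gamma_n$. The supremum in (1.3) is then at least $C_0\varepsilon_n$, and $C_0$ was arbitrary.

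*Failure of (b) or (d).* By the two cases just treated, we may assume that the corresponding series condition holds. Lemma 5.7 then gives $nM(1/n)=O(b_n)$.

For $i\ge2$ let $J_i=[2^{-i},2^{1-i})$ and $\delta_i=2^{-i}$. Use case (i) of Lemma 3.2 if (b) fails, and case (ii) if (d) fails. Since $\Gamma_n/b_n$, or $\Lambda_n/b_n$, is unbounded, we can choose $n_i\uparrow\infty$ so that the lemma, applied to $J_i$ and $n_i$, gives $G\ge b_{n_i}/\delta_i$.

Define one interval class by using the $i$th choice of $W$ and $I$ when $z\in J_i$, and $W=0$ elsewhere. For $\theta$ in $J_i$, the function $f_\theta$ is exactly the one supplied by the lemma. With probability at least $\frac12$, the relevant supremum at $n=n_i$, divided by $\varepsilon_n$, is at least

$$\frac{n|P_nf_\theta-Pf_\theta|}{\sqrt{nt_n}\,\rho(f_\theta)+b_n}\ge\frac{1-\delta_i}{\sqrt{\delta_i}+\delta_i}\quad\text{in case (i),}\qquad\frac{nPf_\theta}{b_n}\ge\frac1{\delta_i}\quad\text{in case (ii).}$$

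With probability at least $\frac12$ this happens for infinitely many $i$, and the upper limit is then infinite. The upper limit is unaffected by finite permutations of the observations. By the Hewitt–Savage zero-one law it is infinite almost surely. ∎

**Proof of Corollary 2.5**

Suppose $PF^s<\infty$ and $\liminf b_n/n^{1/s}>0$. Condition (a) is immediate. Since $T(x)\le Cx^{-s}$, we have $\Gamma_n\le\Lambda_n=O(n^{1/s})$, which gives (b) and (d).

For (c), put $Y_n=F/n^{1/s}$ and $\omega_n=nP\min(Y_n^{s+1},Y_n)$. Dominated convergence gives $\omega_n\to0$. Summing separately over $n\le F^s$ and $n>F^s$ gives $\sum\omega_n/n\le CPF^s$. Let $\kappa_n=\omega_n^{-1/s}$. Once $\kappa_n\ge1$,

$$nM(\kappa_n/n)\le n^{1/s}\bigl(1+nPY_n1\{Y_n>1/\kappa_n\}\bigr)\le n^{1/s}(1+\kappa_n^s\omega_n)=2n^{1/s}.$$

For a large enough $C$ it follows that $nM^{-1}(Cb_n/n)\ge\kappa_n$ eventually. As $e^{-\kappa_n}=O(\omega_n)$, condition (c) holds.

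Conversely, suppose the lower limit is zero. Choose increasing $n_i\ge2^i$ with $(ib_{n_i})^s/n_i\le2^{-i}$. Let $\mu$ put mass $1/n_i$ at $ib_{n_i}$ for each $i\ge1$, and the remaining mass at zero. Its $s$th moment is finite, but $n_iM(1/n_i)\ge ib_{n_i}$. By Lemma 5.7, both (a) and (c) fail. ∎

**Proof of Theorem 2.6**

Sufficiency is due to Pollard (1986). For a permissible Euclidean$(A,V)$ class with $PF^2<\infty$, his Theorem 2.4 gives (1.1) whenever $\sum(\varepsilon_n\gamma_n)^{-2V}\exp(-n\varepsilon_n^2)<\infty$. If $\log(1/\gamma_n)=O(t_n)$, this holds once $\varepsilon_n$ is replaced by a large constant multiple.

For necessity we adapt his Example 3.1, in which a rich class is Euclidean because its envelope is large. Fix $a>0$ with $T(a)>0$, and put

$$k_n=\bigl\lfloor\tfrac12\min\{nT(a),\ \log_2(1/\gamma_n)\}\bigr\rfloor .$$

Suppose $\log(1/\gamma_n)/t_n$ is unbounded. Since $t_n=o(n)$, there is a subsequence along which $k_n$ increases strictly and $k_n/t_n\to\infty$.

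For each $n$ in the subsequence, include in $\mathcal F$ all the functions $a2^{-k_n}1_U$, where $U$ is a union of some of the strips $\{(i-1)/n<u\le i/n\}$, $i\le k_n$. On these strips $F>a$. At most $2/\eta$ members have $2^{-k_n}>\eta$, and the others lie between the zero function and $\eta F$. So $\mathcal F$ is Euclidean$(3,1)$.

Each strip is missed by the first $n$ observations with probability at least $\frac14$. Hence, with probability at least $\frac18$, the number $r$ of missed strips is at least $k_n/8$. Take $U$ to be their union. Because $k_n/\log n\to\infty$, eventually $\gamma_n\le4^{-k_n}\le a2^{-k_n}n^{-1/2}$. The supremum in (1.1) is then at least

$$\frac{a2^{-k_n}r/n}{a2^{-k_n}\sqrt{r/n}+\gamma_n}\ge\frac12\sqrt{\frac rn}\ge\frac{\varepsilon_n}2\sqrt{\frac{k_n}{8t_n}}.$$

The Hewitt–Savage law finishes the proof as before. ∎

## §6. Permissibility

A class is permissible if it is indexed by a Souslin measurable space in such a way that its members are jointly measurable in the index and the argument. Suprema over such a class are measurable for the completed probability measure. Restriction to a layer, rescaling and squaring all preserve the property. Every counterexample above is either countable or Borel in finitely many real parameters.

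The proof of Lemma 5.1 used Lemma 6.1 of Pollard (1986). It concerns permissible families of events $\{A(g)\}$ and $\{B(g)\}$ that depend on different factors of a product probability space. If $\mathbb PB(g)\ge\beta>0$ for every $g$, then

$$\mathbb P\bigcup_gA(g)\le\beta^{-1}\,\mathbb P\bigcup_g\bigl(A(g)\cap B(g)\bigr).\tag{6.1}$$

We take the original sample and the additional observations as the two factors. The random choices within rows are carried by a third factor, so that conditioning on the array is an application of Fubini's theorem.
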